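\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf 1}
\newcommand{\AOR}{{\mathscr L}_{\gamma,\omega}}

\begin{document}
\title{On the optimal worst-case convergence factor of the AOR method
with nonnegative preconditioners preserving M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the AOR method, with $0\le\gamma\le1$ and $0<\omega\le1$, for a
nonsingular M-matrix $A$ of order $n$, preconditioned by a matrix $P\ge0$ such
that $PA$ is an L-matrix. Suppose that $P$ may have $m$ nonzero entries. For
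$Cn\log^2n\le m\le n^2$, with $C$ an absolute constant, we prove that the best
convergence factor, in the worst case over $A$, is $1-\Theta(\omega m/n^2)$.
No symmetry and no bound on the condition number of $A$ are assumed. For each
fixed $\varepsilon>0$, already $O(n\log n)$ entries give a factor at most
$1-\omega n^{-1-\varepsilon}$. We also find the exact least $m$ for which the
factor can be bounded away from $1$ independently of $A$. It is $n$ plus the
number of ones in the binary expansions of $0,\dots,n-1$, which is
$\frac12n\log_2n+O(n)$. The upper bounds extend to H-matrices, with
preconditioners that need not be nonnegative.
\end{abstract}

\section{Introduction}

We are concerned with the linear system
\begin{equation}\label{sys}
Ax=b,
\end{equation}
in which $A\in{\mathscr R}^{n\times n}$, $n\ge2$, is a nonsingular M-matrix.
Write $A=D-L-U$, where $D$, $-L$ and $-U$ are the diagonal, strictly lower and
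strictly upper triangular parts of $A$. The AOR method of Hadjidimos \cite{Ha78} is
\[
x^{t+1}=\AOR(A)x^t+\omega(D-\gamma L)^{-1}b,\qquad
\AOR(A)=I-\omega(D-\gamma L)^{-1}A .
\]
Throughout the paper
\[
0\le\gamma\le1,\qquad 0<\omega\le1 .
\]
This range contains the Jacobi method $(\gamma,\omega)=(0,1)$ and the
Gauss--Seidel method $(\gamma,\omega)=(1,1)$. The convergence factor
$\rho(\AOR(A))$ is less than $1$, but it can be arbitrarily close to $1$ even for $n=2$.

A much studied remedy is to iterate on $PAx=Pb$, where $P=I+Q$, $Q\ge0$, and $PA$
is again an L-matrix. We call such a $P$, and any positive row scaling of it,
\emph{admissible}. Early examples are due to Milaszewicz \cite{Mi87} and
Gunawardena, Jain and Snyder \cite{GJS91}. Parameters were introduced in
\cite{KKNU97,HNT03}, the choice of the entries to be eliminated was examined in
\cite{NT06}, repeated preconditioning in \cite{ACY13}, and the general class in
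\cite{WS09}. Song \cite{So20} treats thirty-four families of matrices $Q$ and
unifies most of this literature. In particular,
\begin{equation}\label{comp}
\rho(\AOR(PA))\le\rho(\AOR(A))<1
\end{equation}
for every admissible $P$ \cite[Theorem 3.2]{So20}, and that paper gives many
conditions under which the first inequality is strict.

Such comparison theorems do not say how much can be gained, or how large $P$ has
to be. Song asks of a preconditioner both faster convergence and low cost, and he
leaves aside the comparison of different preconditioners, noting its importance.
Here we compare all admissible preconditioners of a given size. Let $\nnz(P)$ be
the number of nonzero entries of $P$, and for $m\ge n$ put
\[
\varrho_{\gamma,\omega}(n,m)=\sup_A\;\inf\{\rho(\AOR(PA)):\ P\text{ admissible},\ \nnz(P)\le m\},
\]
where $A$ runs over the nonsingular M-matrices of order $n$. We prove the
following, with an absolute constant $C$.

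\begin{itemize}
\item If $Cn\log^2n\le m\le n^2$, then $1-\varrho_{\gamma,\omega}(n,m)$ lies between
two positive absolute constants times $\omega m/n^2$. The fill in $PA$ can be
controlled at the same time.
\item For $0<\varepsilon\le1$ and $m\ge C\varepsilon^{-1}n\log n$, we have
$\varrho_{\gamma,\omega}(n,m)\le1-\omega n^{-1-\varepsilon}$.
\item $\varrho_{\gamma,\omega}(n,m)<1$ if and only if
$m\ge n+\sum_{j=0}^{n-1}s(j)$, where $s(j)$ is the number of ones in the binary
expansion of $j$.
\end{itemize}
Thus a single nonnegative matrix of nearly linear size makes the convergence
bound independent of the entries of $A$, however ill-conditioned or nonsymmetric
$A$ is. On the other hand, there are M-matrices with boundedly many entries per row for
which $\nnz(P)/(1-\rho(\AOR(PA)))$ is at least of order $n^2/\log^4n$ for every
admissible $P$. To our knowledge, neither the order of $1-\varrho_{\gamma,\omega}$
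nor the threshold was known.

Once its pattern is fixed, our preconditioner is a classical sparse approximate
inverse \cite{Be73,KY93,AHBD18}, and adaptive searches for patterns are also well
known \cite{GH97}. The new point is a choice of pattern for which both the size
and the convergence factor can be bounded. Outside the admissible class, factored
preconditioners lead to much faster solvers \cite{PS14,CKK18,AJSS19}. Those results
do not provide a single sparse nonnegative $P$ with $PA$ an L-matrix, and our lower
bounds show that their speed cannot be matched by AOR with such a $P$. Our
constructions take polynomially many arithmetic operations, but we do not claim
that they are cheaper than a direct solution of (\ref{sys}).

Section \ref{se2} collects notation and lemmas. Section \ref{se3} states and proves
the three main theorems. Section \ref{se4} lists what remains open.

\section{Concepts and lemmas}\label{se2}

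Inequalities between matrices or vectors are entrywise, and $v\gg0$ means that all
entries of $v$ are positive. A Z-matrix has nonpositive off-diagonal entries. It
is an L-matrix if its diagonal is positive, and a nonsingular M-matrix if it has a
nonnegative inverse. We use the standard facts about these classes and about
nonnegative matrices \cite[Chapters 2 and 6]{BP94}. In particular, a Z-matrix $K$ is a
nonsingular M-matrix if and only if $Kz\gg0$ for some $z\gg0$. In that case all its
principal submatrices are nonsingular M-matrices and have positive determinants.

Let $N=\{1,\dots,n\}$. We write $e_i$ for the unit vectors, $\one$ for the vector of
ones and $\one_W$ for the indicator of $W\subseteq N$. The submatrix of $K$ with rows
in $W$ and columns in $W'$ is $K_{W,W'}$. Further, $K_W=K_{W,W}$ and
$K_W^{-1}=(K_W)^{-1}$. Norms of empty matrices and maxima over empty sets are $0$.
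For $v\gg0$, the symbol $\|\cdot\|_v$ denotes the norm $\max_i|x_i|/v_i$ and the
matrix norm it induces. Logarithms without a subscript are natural.

\begin{definition}\upshape
A matrix $P$ is \emph{admissible} for the nonsingular M-matrix $A$ if $P\ge0$ and
$PA$ is an L-matrix. A nonsingular M-matrix $K$ is \emph{dominant} if $K\one\ge0$.
\end{definition}

If $P$ is admissible, then $p_{i,i}a_{i,i}\ge(PA)_{i,i}>0$, so $P$ is a row scaling of
some $I+Q$ with $Q\ge0$. Since $PA(A^{-1}\one)=P\one\gg0$, the matrix $PA$ is a
nonsingular M-matrix and $P$ is nonsingular. If $A$ is dominant, so is $PA$. Scaling
the rows of $P$ does not change $\AOR(PA)$. Principal submatrices of a dominant
matrix are dominant.

\begin{lemma}\label{basic}
Let $K$ be dominant, $G=(g_{i,j})=K^{-1}$, $f=G\one$ and $W\subseteq N$. Then
\begin{itemize}
\item[(i)] $H=-K_W^{-1}K_{W,N\setminus W}$ is nonnegative and $H\one\le\one$;
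\item[(ii)] $0\le K_W^{-1}\le G_W$;
\item[(iii)] $\|G\|_\infty\le\|K_W^{-1}\|_\infty+\max_{j\notin W}f_j$;
\item[(iv)] $\|G\|_\infty\le\tr G$;
\item[(v)] $f_i^2\le2(Gf)_i$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Multiplying $(K\one)_W\ge0$ by $K_W^{-1}\ge0$ gives (i). Every vector $x$ satisfies
\[
x_W=K_W^{-1}(Kx)_W+Hx_{N\setminus W}.
\]
The choices $x=Ge_j$ with $j\in W$, and $x=f$, give (ii) and (iii). The choice $x=Ge_j$,
$W=N\setminus\{j\}$ gives $g_{i,j}\le g_{j,j}$, and hence (iv). Finally, let $y_i=f_i^2$.
Since $f_i^2-f_j^2\le2f_i(f_i-f_j)$,
\[
(Ky)_i=(K\one)_if_i^2+\sum_{j\ne i}|k_{i,j}|(f_i^2-f_j^2)\le2f_i(Kf)_i=2f_i .
\]
Multiplication by $G$ proves (v).
\end{proof}

\begin{lemma}\label{aor}
Let $X=I-L-U$ be dominant with unit diagonal, and let $T=\AOR(X)$.
\begin{itemize}
\item[(i)] If $\|X^{-1}\|_\infty\le\tau$, then $\rho(T)\le1-\omega/\tau$, and
$\|T^t\|_\infty\le1/2$ for $t\ge2\tau/\omega$.
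\item[(ii)] $\rho(T)\ge1-\omega$.
\item[(iii)] Let $F\subseteq N$, and let the vector $u$ be nonpositive outside $F$ and
have a positive entry. If $(I-\gamma L_F)^{-1}(Xu)_F\le\eta u_F$, then
$\rho(T)\ge1-\omega\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{series}
T=(1-\omega)I+\omega\sum_{j\ge0}(\gamma L)^j[(1-\gamma)L+U]\ge(1-\omega)I,
\end{equation}
which gives (ii). Let $f=X^{-1}\one$. Then $Tf\le f-\omega\one\le(1-\omega/\tau)f$, which
bounds $\rho(T)$. Also $T\one\le\one$, so that
\[
\omega t\,T^t\one\le\omega\sum_{j<t}T^j\one\le f-T^tf\le\tau\one .
\]
This proves (i).

For (iii) we may assume $\omega\eta<1$. The sign condition gives $X_Fu_F\le(Xu)_F$.
Hence $T'=\AOR(X_F)$ satisfies $T'u_F\ge(1-\omega\eta)u_F$. As $T'\ge0$, the same
inequality holds for the positive part of $u_F$, so $\rho(T')\ge1-\omega\eta$. By
(\ref{series}), $T'\le T_F$, and therefore $\rho(T')\le\rho(T)$.
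\end{proof}

\begin{lemma}\label{tri}
Let $L\ge0$ be strictly lower triangular with $L\one\le\one$. Suppose that its index
set is divided into $p$ blocks $W$ of consecutive indices, each with
$\|(I-L_W)^{-1}\|_\infty\le a$. Then $\|(I-\gamma L)^{-1}\|_\infty\le pa$.
\end{lemma}

\begin{proof}
It suffices to take $\gamma=1$. Apply Lemma \ref{basic}(iii) to $K=I-L$ and the last
block $W$. Since $K_{N\setminus W,W}=0$, we have
$f_{N\setminus W}=K_{N\setminus W}^{-1}\one$, and induction on $p$ applies.
\end{proof}

A \emph{pattern} is a family ${\mathcal S}=(S_1,\dots,S_n)$ with $i\in S_i\subseteq N$.
As in \cite{Be73,KY93,AHBD18}, let $P({\mathcal S})$ be the matrix whose $i$th row is
$e_i^TA_{S_i}^{-1}$ on $S_i$ and zero elsewhere. Put
\[
B({\mathcal S})=(b_{i,j})=I-P({\mathcal S})A .
\]

\begin{lemma}\label{local}
Let $A$ be dominant. Then $P({\mathcal S})$ is admissible, $B({\mathcal S})\ge0$ and
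$B({\mathcal S})\one\le\one$. Row $i$ of $B({\mathcal S})$ vanishes on $S_i$ and does not
depend on the sets $S_j$, $j\ne i$.
\end{lemma}

\begin{proof}
That row is zero on $S_i$ and equals $-e_i^TA_{S_i}^{-1}A_{S_i,N\setminus S_i}$ outside
$S_i$. Now use Lemma \ref{basic}(i).
\end{proof}

We also quote two known results. Let $h(n)=\sum_{j=0}^{n-1}s(j)$.

\begin{lemma}[\cite{Mc74}]\label{digits}
For positive integers $a,a'$ we have $h(a+a')\ge h(a)+h(a')+\min\{a,a'\}$, with equality
when $|a-a'|\le1$. Moreover $h(n)=\frac12n\log_2n+O(n)$.
\end{lemma}

\begin{lemma}[\cite{Fr08}]\label{expander}
Fix an even $d\ge4$. For all sufficiently large $n$ there is a $d$-regular graph on $n$
vertices, possibly with loops and multiple edges, all of whose adjacency eigenvalues
except the largest have modulus at most $2\sqrt{d-1}+1$.
\end{lemma}

\section{Preconditioned AOR method and optimal bounds}\label{se3}

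We state the three main theorems first and prove them in the subsections below. We
set $C=20000$. No attempt is made to optimize constants.

\begin{theorem}[Upper bound]\label{A}
Let $A$ be a nonsingular M-matrix of order $n$, let $v\gg0$ satisfy $Av\ge0$, and let
$C\log n\le k\le n$. Put
\[
\tau=C\,\frac nk\,\exp\Big(\frac{C\log^2n}{k}\Big).
\]
Then there is an admissible $P$, independent of $\gamma$ and $\omega$, such that
\begin{itemize}
\item[(i)] $\nnz(P)\le kn$ and $\nnz(PA)\le k\nnz(A)$;
\item[(ii)] $\|PA\|_v\le2$ and $\|(PA)^{-1}\|_v\le\tau$;
\item[(iii)] $\rho(\AOR(PA))\le1-\omega/\tau$, and $\|\AOR(PA)^t\|_v\le1/2$ for
$t\ge2\tau/\omega$.
\end{itemize}
The matrix $P$ can be computed by a number of arithmetic operations and comparisons
that is polynomial in $n$.
\end{theorem}

One may always take $v=A^{-1}\one$, and $v=\one$ if $A$ is dominant.

\begin{theorem}[Lower bounds]\label{B}
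Let $k\ge1$.
\begin{itemize}
\item[(i)] Let $A=(1+\frac1n)I-\frac1n\one\one^T$. Suppose that $P_s$ is admissible for
$P_{s-1}\cdots P_1A$, $s=1,\dots,d$, and that $\nnz(P_1+\dots+P_d)\le kn$. Then,
whatever $d$ is,
\[
\rho(\AOR(P_d\cdots P_1A))\ge1-252\,\omega k/n .
\]
\item[(ii)] For all sufficiently large $n$ there is a symmetric dominant matrix $A$ of
order $n$, independent of $k$ and with at most $301$ nonzero entries per row, such that
every admissible $P$ with $\nnz(P)\le kn$ satisfies
\[
\rho(\AOR(PA))\ge1-3840\,\omega\lceil\log_2n\rceil^4k/n .
\]
\end{itemize}
Both statements hold for every ordering of the unknowns.
\end{theorem}

\begin{theorem}[Exact threshold]\label{C}
Let $m_*(n)=n+h(n)$.
\begin{itemize}
\item[(i)] For $A$ and $v$ as in Theorem \ref{A}, there is an admissible $P$ with
$\nnz(P)\le m_*(n)$ for which (ii) and (iii) of Theorem \ref{A} hold with $\tau=n^{n+1}$.
\item[(ii)] For $0<\varepsilon<1$ there is a symmetric tridiagonal dominant matrix $A$ of
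order $n$ such that every nonsingular real $P$ with $\nnz(P)<m_*(n)$ satisfies
\[
\|PA\|_\infty\|(PA)^{-1}\|_\infty\ge\frac1{4n^2\varepsilon}.
\]
If this $P$ is admissible, then $\rho(\AOR(PA))\ge1-2\sqrt n\,(4n^2\varepsilon)^{1/n}$.
\end{itemize}
Consequently, $\varrho_{\gamma,\omega}(n,m)<1$ if and only if $m\ge m_*(n)$.
\end{theorem}

\begin{corollary}\label{minimax}
If $Cn\log^2n\le m\le n^2$, then
\[
\frac1{{\rm e}C}\,\frac{\omega m}{n^2}\le1-\varrho_{\gamma,\omega}(n,m)\le252\,\frac{\omega m}{n^2}.
\]
If $0<\varepsilon\le1$ and $m\ge C\varepsilon^{-1}n\log n$, then
$\varrho_{\gamma,\omega}(n,m)\le1-\omega n^{-1-\varepsilon}$.
\end{corollary}

\begin{proof}
For the first claim use Theorems \ref{A} and \ref{B}(i) with $k=m/n$. For the second
let $k=C\varepsilon^{-1}\log n$. If $k\le n$, Theorem \ref{A} gives
$\tau=\varepsilon n^{1+\varepsilon}/\log n\le n^{1+\varepsilon}$. If $k>n$, take $P=A^{-1}$.
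\end{proof}

In the proofs of Theorems \ref{A} and \ref{C}(i) we may assume that $A$ is dominant and
$v=\one$. Indeed, with $V={\rm diag}(v)$, the similarity $X\mapsto V^{-1}XV$ preserves
signs and zeros, commutes with forming $\AOR$, and turns $\|\cdot\|_v$ into
$\|\cdot\|_\infty$.

\subsection{Preconditioners of optimal order}

For a dominant $A$, row $i$ of $B({\mathcal S})$ is the distribution of the point at which
the random walk defined by $A$, started at $i$, first leaves $S_i$. We first choose the
sets so that the chain with transition matrix $B({\mathcal S})$ seldom returns to its
starting point. This is measured by the trace of a resolvent. We then make a few rows
of $P$ full, which makes the corresponding states absorbing. The use of a resolvent
trace with a moving shift follows the barrier method of Batson, Spielman and
Srivastava \cite{BSS12}. Here nonnegativity takes the place of symmetry.

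Let $A$ be dominant. Fix weights $w_j\ge1/2$ with $\sum_jw_j=n$, and write
$w(S)=\sum_{j\in S}w_j$. For $q,\beta>0$ define
\[
G=[(1+q)I-B({\mathcal S})]^{-1},\qquad
\Phi({\mathcal S},q,\beta)=\beta\tr G+\sum_{i=1}^nw(S_i).
\]
By Lemma \ref{local}, $G\ge0$ and $G\one\le q^{-1}\one$. An \emph{exchange} at $i$
replaces $S_i$ by
\[
S_i^*=\{j:\ (G^2)_{j,i}>\tfrac12(G^2)_{i,i}\}.
\]
Note that $i\in S_i^*$.

\begin{lemma}\label{exchange}
If no exchange lowers $\Phi$ by at least $1/2$, then $x=\beta\tr G$ satisfies
\begin{equation}\label{stable}
\beta q\tr G^2\le2qx+2\sqrt{nx}.
\end{equation}
\end{lemma}

\begin{proof}
Put $g_i=G_{i,i}$, $u_i=(G^2)_{i,i}$, $r_i=u_i/g_i$ and $y_i=\sum_jw_j(G^2)_{j,i}$. Then
\[
w(S_i^*)\le\frac{2y_i}{u_i},\qquad \sum_iy_i=w^TG^2\one\le\frac n{q^2}.
\]
Let $c^T$ and $c_*^T$ be row $i$ of $B$ before and after the exchange at $i$, and let
$G_*$ be the new resolvent. The other rows of $B$ do not change. We have
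$c^TG=(1+q)e_i^TG-e_i^T$, so the Sherman--Morrison formula gives
\[
\tr G-\tr G_*=\frac{(c-c_*)^TG^2e_i}{1+(c-c_*)^TGe_i}
=\frac{(1+q)u_i-g_i-c_*^TG^2e_i}{(1+q)g_i-c_*^TGe_i}.
\]
The denominator equals $\det G/\det G_*>0$ and is at most $(1+q)g_i$. The vector $c_*$ is
nonnegative, has sum at most $1$ and vanishes on $S_i^*$. Hence $c_*^TG^2e_i\le u_i/2$,
and the numerator is at least $(1+q)(u_i/2-g_i)$. Therefore
\[
\tr G-\tr G_*\ge r_i/2-1\qquad\text{whenever } r_i\ge2 .
\]
In that case the exchange lowers $\Phi$ by at least $\beta(r_i/2-1)-2y_i/u_i+w(S_i)$.
Since $w(S_i)\ge1/2$, the hypothesis forces $r_i(r_i-2)<4y_i/(\beta g_i)$. So
$r_i\le2+2\sqrt{y_i/(\beta g_i)}$, and this is also true when $r_i<2$. Thus
\[
u_i\le2g_i+2\sqrt{g_iy_i/\beta}\qquad\text{for all } i .
\]
Sum over $i$, apply the Cauchy--Schwarz inequality and multiply by $\beta q$.
\end{proof}

\begin{lemma}\label{trace}
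Let $\kappa\ge1$, $0<q_*<1$ and $\Lambda=\log(1/q_*)$. There is a pattern ${\mathcal S}$ with
\[
\sum_iw(S_i)\le30\kappa n,\qquad
\tr\,[q_*I+P({\mathcal S})A]^{-1}\le30n\exp(\Lambda^2/\kappa).
\]
\end{lemma}

\begin{proof}
Put $M=\lceil\Lambda^2/q_*\rceil$, $\Delta=1-{\rm e}^{-\Lambda/M}$ and $\delta=\Lambda/\kappa$.
Then $\Delta\le\Lambda/M\le q_*/\Lambda$. For $s=0,\dots,M$ let
\[
q_s=(1-\Delta)^s,\qquad\beta_s=\kappa(1+\delta\Delta)^{-s},
\]
so that $q_M=q_*$ and $\beta_M\ge\kappa\exp(-\Lambda^2/\kappa)$.

Start with $S_i=\{i\}$ for all $i$. Then $\Phi({\mathcal S},q_0,\beta_0)\le\kappa n+n\le2\kappa n$.
At stage $s<M$, use the parameters $(q,\beta)=(q_s,\beta_s)$ and perform exchanges that
lower $\Phi$ by at least $1/2$ for as long as there are any. This process ends because
$\Phi\ge0$, and then (\ref{stable}) holds.

Now keep the pattern and pass to $(q_{s+1},\beta_{s+1})$. Let $G$ and $G'$ be the
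resolvents at $q=q_s$ and at $q_{s+1}$. Two applications of the resolvent identity give
\[
G'=G+q\Delta G^2+q^2\Delta^2G^2G'.
\]
The bound on row sums gives $\tr(G^2G')\le n/(q^2q_*)$. With $x=\beta_s\tr G$, inequality
(\ref{stable}) and $2\sqrt{nx}\le\delta x+n/\delta$ yield
\begin{align*}
\beta_s\tr G'&\le x+\Delta\Big(2q_sx+\delta x+\frac n\delta\Big)+\frac{\kappa n\Delta^2}{q_*}\\
&\le(1+\delta\Delta+2q_s\Delta)x+\frac{2\kappa n}M .
\end{align*}
Dividing by $1+\delta\Delta$ and adding $\sum_iw(S_i)$, we obtain
\[
\Phi({\mathcal S},q_{s+1},\beta_{s+1})\le(1+2q_s\Delta)\,\Phi({\mathcal S},q_s,\beta_s)+\frac{2\kappa n}M .
\]
Since $\sum_sq_s\Delta=\sum_s(q_s-q_{s+1})\le1$, the potential never exceeds
${\rm e}^2(2\kappa n+2\kappa n)<30\kappa n$. At $s=M$ this gives both claims.
\end{proof}

The next lemma converts a bound on the trace into a bound on the norm. For Hermitian
matrices and the spectral norm, results of this type belong to restricted
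invertibility; see \cite{Ra16}. For nonreversible chains, Avena and Gaudilli\`ere
\cite{AG13} construct a random set whose averaged hitting time is the same from every
starting point. We need one set that works for all starting points at once.

\begin{lemma}\label{delete}
Let $K$ be dominant, $\theta=\tr K^{-1}$ and $a>0$. There is $R\subseteq N$ with
$|R|\le34\theta/a$ and $\|K_{N\setminus R}^{-1}\|_\infty\le a$.
\end{lemma}

\begin{proof}
We use induction on the order of $K$. If $\theta\le a$, then $R=\emptyset$ works by
Lemma \ref{basic}(iv). Let $\theta>a$ and put $d_i=(K^{-1})_{i,i}/\theta$, so that
$\sum_id_i=1$.

We delete indices one at a time. Let $G$ be the inverse of the current principal
submatrix, padded with zeros, and put $f=G\one$ and $\psi=d^Tf$. By Lemma \ref{basic}(ii),
$\tr G\le\theta$. Deleting $i$ replaces $G$ by $G-Ge_ie_i^TG/g_{i,i}$, and so lowers $\psi$
by $(d^TG)_if_i/g_{i,i}$. Average this amount over the remaining indices with weights
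$g_{i,i}/\tr G$. By Lemma \ref{basic}(v), the best deletion lowers $\psi$ by at least
\[
\frac{d^TGf}{\tr G}\ge\frac1{2\theta}\sum_id_if_i^2\ge\frac{\psi^2}{2\theta}.
\]
It therefore raises $1/\psi$ by at least $1/(2\theta)$. Make $\lceil16\theta/a\rceil\le17\theta/a$
such deletions, stopping earlier if no index is left, and call the deleted set $R_1$.
Now $\psi\le a/8$.

Let $W=\{i:f_i>a/2\}\subseteq N\setminus R_1$. Then $\sum_{i\in W}d_i\le1/4$, so
$\tr K_W^{-1}\le\theta/4$. The induction hypothesis for $K_W$ and $a/2$ gives $R_2\subseteq W$
with $|R_2|\le17\theta/a$ and $\|K_{W\setminus R_2}^{-1}\|_\infty\le a/2$. Put $R=R_1\cup R_2$.
By Lemma \ref{basic}(ii), the row sum of $K_{N\setminus R}^{-1}$ at an index $i\notin W$ is at
most $f_i\le a/2$. Lemma \ref{basic}(iii), applied to $K_{N\setminus R}$ and $W\setminus R_2$,
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
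Let $\nu_j$ be the number of nonzero entries in row $j$ of $A$, and choose
\[
w_j=\frac12+\frac{n\nu_j}{2\nnz(A)},\qquad\kappa=\frac k{5000},\qquad
q_*=\frac\kappa n\exp\Big(-\frac{4\log^2n}\kappa\Big).
\]
Then $4\log n\le\kappa<n$, and so $0<\log(1/q_*)\le2\log n$. Lemma \ref{trace} gives a pattern
${\mathcal S}$ of total weight at most $30\kappa n$ for which the dominant matrix
$K=q_*I+P({\mathcal S})A$ has $\tr K^{-1}\le30\kappa/q_*$. Lemma \ref{delete} with $a=1/(2q_*)$
gives a set $R$ such that
\[
|R|\le2040\kappa,\qquad\|K_F^{-1}\|_\infty\le\frac1{2q_*},\qquad\text{where } F=N\setminus R .
\]
Replace $S_i$ by $N$ for each $i\in R$. Let $P$ be the preconditioner of the new pattern,
and let $X=PA$.

The total weight is now at most $2070\kappa n\le kn/2$. Row $i$ of $P$ has at most
$|S_i|\le2w(S_i)$ nonzero entries, and row $i$ of $X$ has at most
$\sum_{j\in S_i}\nu_j\le2w(S_i)\nnz(A)/n$. This proves (i).

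The rows in $F$ have not changed, so $X_F=K_F-q_*I$. The Neumann series gives
$\|X_F^{-1}\|_\infty\le1/q_*$. For $i\in R$, row $i$ of $X$ is $e_i^T$, so $(X^{-1}\one)_i=1$.
By Lemma \ref{basic}(iii),
\[
\|X^{-1}\|_\infty\le1+1/q_*\le2/q_*\le\tau .
\]
Lemma \ref{local} gives $\|X\|_\infty\le2$. This proves (ii), and (iii) follows from
Lemma \ref{aor}(i).

Finally, the scalars $q_s$ and $\beta_s$ depend only on $n$ and $k$. There are
$M\le\lceil4n^2\log^2n\rceil$ stages in Lemma \ref{trace}, each with at most $60\kappa n$
exchanges, and there are at most $n$ deletions in Lemma \ref{delete}. Each search for an
exchange or a deletion needs $O(n)$ inversions and products of matrices of order at most $n$.
\end{proof}

Since (ii) is invariant under permutations, the same $P$ serves every ordering of the
unknowns. By (\ref{comp}), it never increases the convergence factor. For
$C\log^2n\le k\le n$, once $P$ and $PA$ are known, the Jacobi and Gauss--Seidel methods
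halve the error in $\|\cdot\|_v$ in $O(n\nnz(A))$ operations, whatever the entries of $A$ are.

Recall that $A$ is an H-matrix if its comparison matrix $\langle A\rangle$, with diagonal
entries $|a_{i,i}|$ and off-diagonal entries $-|a_{i,j}|$, is a nonsingular M-matrix.

\begin{corollary}\label{H}
Let $A$ be a real H-matrix, and let $v\gg0$ satisfy $\langle A\rangle v\ge0$. Then Theorems
\ref{A} and \ref{C}(i) hold for $A$ with ``admissible'' replaced by ``nonsingular''.
\end{corollary}

\begin{proof}
For $\langle A\rangle$, both proofs produce a preconditioner of the form $P({\mathcal S})$. Let
$I-\bar B$ be the resulting preconditioned matrix, and use the same pattern for $A$, so
that $PA=I-B$. Comparing Neumann series gives $|A_S^{-1}|\le\langle A\rangle_S^{-1}$ for every
$S$, and hence $|B|\le\bar B$. It follows that $|(I-B)^{-1}|\le(I-\bar B)^{-1}$ and, by
(\ref{series}), that $|\AOR(I-B)|\le\AOR(I-\bar B)$. The counts of nonzero entries use only
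${\mathcal S}$ and the zero pattern of $A$.
\end{proof}

\subsection{Lower bounds for admissible preconditioners}

In both parts of Theorem \ref{B}, only a few rows of the preconditioner can be long. We
construct a test vector for Lemma \ref{aor}(iii) that is nonpositive on those rows.

\begin{proof}[Proof of Theorem \ref{B}(i)]
By Lemma \ref{aor}(ii) we may assume $k<n/252$. Put $A_0=A$ and $A_s=P_sA_{s-1}$. Replacing
$P_s$ by $D_sP_sD_{s-1}^{-1}$, with suitable positive diagonal matrices $D_s$ and $D_0=I$, we
may assume that every $A_s$ has unit diagonal. All the $A_s$ are dominant.

Let $Z_i$ be the support of row $i$ of $P_1+\dots+P_d$. It contains $i$. Put
$R=\{i:|Z_i|>n/6\}$, $F=N\setminus R$ and $u=\one_F$. Then $|R|\le6k$, so $F\ne\emptyset$.
Expanding repeatedly the diagonal term of $e_i^TP_sA_{s-1}$, we get
\begin{equation}\label{unroll}
e_i^TA_s=\alpha\,e_i^TA_0+\sum_{t<s}\ \sum_{l\in Z_i\setminus\{i\}}x_{t,l}\,e_l^TA_t ,
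\end{equation}
with nonnegative coefficients depending on $i$ and $s$. Entry $i$ of (\ref{unroll}) shows
that $\alpha\ge1$. Entry $j$ then shows that
\begin{equation}\label{spread}
(A_s)_{i,j}\le-1/n\qquad\text{for all } s,\ i \text{ and } j\notin Z_i .
\end{equation}

Let $i\in F$, and let $\xi$ be the sum of those $x_{t,l}$ with $l\in F$. In the columns
outside $Z_i$, every term of (\ref{unroll}) is nonpositive, and the entries of the left side
have absolute sum at most $1$. By (\ref{spread}), the row $e_i^TA_0$ and each row $e_l^TA_t$
with $l\in F$ have absolute sum at least $2/3$ in these columns. Hence $\alpha+\xi\le3/2$
and $\xi\le1/2$.

For $i\in F$ we have $(A_0u)_i=\varphi$, where $\varphi=(|R|+1)/n\le7k/n$. For $l\in R$ we have
$(A_tu)_l\le0$. By induction on $s$, (\ref{unroll}) gives
\[
(A_su)_i\le\alpha\varphi+3\varphi\xi\le3\varphi,\qquad i\in F .
\]
Write $A_d=I-L-U$. Split $N$ after the index $\lfloor n/2\rfloor$ into two parts, each of size
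at least $n/3$. By (\ref{spread}), a row $i\in F$ of $A_d$ has absolute sum at least $1/6$ in the
part not containing $i$. So both diagonal blocks of $L_F$ have row sums at most $5/6$, and
Lemma \ref{tri} gives $\|(I-\gamma L_F)^{-1}\|_\infty\le12$. Lemma \ref{aor}(iii) now applies
with $\eta=36\varphi\le252k/n$. Reordering the unknowns does not change $A$.
\end{proof}

The sign condition on the preconditioner cannot be omitted here. If $P$ has first row
$e_1^TA^{-1}$ and other rows $(e_i-e_1)^T$, then $\nnz(P)=3n-2$ and $PA$ is lower triangular.

\begin{proof}[Proof of Theorem \ref{B}(ii)]
Take the graph of Lemma \ref{expander} with $d=300$, with its vertices in any order. Let $E$
be its adjacency matrix divided by $d$. Then $E$ is symmetric and stochastic, and
$\|E-\frac1n\one\one^T\|_2\le1/8$. Put
\[
A=(1+\tfrac1n)I-E,\qquad\ell=\lceil\log_2n\rceil,\qquad\eta=960\,\ell^3k/n,
\]
and let $n$ be so large that $\ell\ge2$ and $n\ge8\ell$. We must show that the convergence
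factor is at least $1-4\ell\eta\omega$. By Lemma \ref{aor}(ii) we may assume $\eta\le1/(4\ell)$.

We shall use the following observation. If $Y\ge0$ has order at most $n$, $Y\one\le\one$ and
$\|Y\|_2\le1/2$, then $\|Y^t\|_\infty\le\min\{1,\sqrt n\,2^{-t}\}$, and hence
\begin{equation}\label{short}
\|(I-Y)^{-1}\|_\infty\le2\ell .
\end{equation}

Scale $P$ so that $X=PA=I-L-U$ has unit diagonal. Then $p_{i,i}\ge1/a_{i,i}\ge1/2$. Let $R$ be
the set of rows of $P$ with more than $n/4$ nonzero entries, and let $F=N\setminus R$. Then
$|R|\le4k$.

Let $p^T$ be a row $i\in F$ of $P$, and let $S$ be its support. From $p_S^TA_S\le e_i^T$ and
$\|E_S\|_2\le1/8+1/4$ we obtain $p_S^T\le e_i^TA_S^{-1}\le e_i^T(I-E_S)^{-1}$. Therefore
\begin{equation}\label{rows}
p^T\one\le2\ell,\qquad p_j\le\sum_{t=0}^{\ell-1}(E^t)_{i,j}+\frac2n\quad\text{for all } j .
\end{equation}
For $j\ne i$ it follows that
\[
|X_{i,j}|\le(p^TE)_j\le\sum_{t=1}^{\ell}(E^t)_{i,j}+\frac2n .
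\]
So for $W\subseteq F$ with $|W|\le n/(8\ell)$,
\[
\|L_W\|_2\le\sum_{t\ge1}8^{-t}+\frac{(\ell+2)|W|}n\le\frac17+\frac14<\frac12 .
\]
The set $F$ can be divided into at most $16\ell$ consecutive blocks of this size. By
(\ref{short}) and Lemma \ref{tri},
\begin{equation}\label{sweep}
\|(I-\gamma L_F)^{-1}\|_\infty\le32\ell^2 .
\end{equation}

Now put $z=1+1/\ell$, $g=\sum_{t=0}^{\ell-1}z^tE^t\one_R$ and $u=\one-g$. Then $u\le0$ on $R$.
Since $\one^Tg\le4{\rm e}\ell k<n$, the vector $u$ has a positive entry. Moreover
$E^\ell\one_R\le(|R|/n+8^{-\ell}\sqrt n\,)\one\le(5k/n)\one$, so that
\[
zEg=g-\one_R+z^\ell E^\ell\one_R\le g+\frac{5{\rm e}k}n\one .
\]
Consequently
\[
Au\le\frac1n\one-(g-Eg)\le\frac{15k}n\one-\frac g{2\ell}.
\]
Multiply by the rows of $P$ in $F$, and use (\ref{rows}) and $p_{i,i}\ge1/2$. Then multiply
by $(I-\gamma L_F)^{-1}\ge I$, and use (\ref{sweep}). The result is
\[
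(I-\gamma L_F)^{-1}(Xu)_F\le\eta\one-\frac{g_F}{4\ell}\le\eta u_F .
\]
Lemma \ref{aor}(iii) gives $\rho(\AOR(X))\ge1-\omega\eta$, which suffices.
\end{proof}

For this matrix, Lemma \ref{aor}(i) gives $1-\rho(\AOR(A))\ge\omega/(2n)$ without any
preconditioning. So no admissible $P$ improves the ratio $\nnz(P)/(1-\rho(\AOR(PA)))$ over
its value at $P=I$ by more than a factor $O(\log^4n)$.

\subsection{The sparsest preconditioners}

The construction in this subsection contracts cycles, in the manner of Edmonds' branching
algorithm \cite{Ed67} and of the hierarchy of cycles of Freidlin and Wentzell \cite{FW98}.

\begin{proof}[Proof of Theorem \ref{C}(i)]
We maintain a pattern ${\mathcal S}$, with $B=B({\mathcal S})$ and $X=I-B$, and a partition of $N$
into classes. Every class $Z$ has the following properties.
\begin{itemize}
\item[(a)] It has a root $r\in Z$ with $S_r=Z$.
\item[(b)] Every other $i\in Z$ has an arc to some $j\in Z$ with $b_{i,j}\ge1/n$, and following
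these arcs leads to $r$.
\item[(c)] $\sum_{i\in Z}(|S_i|-1)\le h(|Z|)$.
\end{itemize}
Initially all classes are singletons.

Call a root $r$ \emph{leaking} if $(X\one)_r\ge1/n$. If $r$ is not leaking, then row $r$ of $B$
has sum greater than $1-1/n$. Hence $b_{r,j}\ge1/n$ for some $j$, and $j$ lies outside the
class of $r$ by (a). Choose one such arc for every non-leaking root. These arcs define a
directed graph on the classes.

Suppose that this graph has a cycle $Z_1\to\dots\to Z_p\to Z_1$, numbered so that $Z_1$ is a
largest class on it. Merge these classes into one class $Z$. Its root is the root $r$ of
$Z_1$, and we replace $S_r$ by $Z$. The other former roots keep their sets and their chosen
arcs. Only row $r$ of $B$ changes, so (a) and (b) still hold. The sum in (c) grows by
$|Z_2|+\dots+|Z_p|$. Adding the classes to $Z_1$ one at a time and using Lemma \ref{digits},
we see that (c) still holds.

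Repeat until there is no cycle. By (c) and Lemma \ref{digits},
$\nnz(P({\mathcal S}))\le n+h(n)$. From every index, at most $n-1$ arcs lead to a leaking
root. Therefore
\[
\one-B^n\one=\sum_{t=0}^{n-1}B^tX\one\ge n^{-n}\one .
\]
Together with $\|B\|_\infty\le1$, this gives $\|X\|_\infty\le2$ and $\|X^{-1}\|_\infty\le n^{n+1}$.
Lemma \ref{aor}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{C}(ii)]
Define partitions $\Pi_1,\dots,\Pi_n$ of $N$ into intervals. Let $\Pi_1=\{N\}$. To obtain $\Pi_j$,
cut a longest interval of $\Pi_{j-1}$ into two whose lengths differ by at most $1$. Let
$\sigma_j$ be the least length in $\Pi_j$. The lengths of the intervals that are cut do not
increase with $j$. Hence, for $j\ge2$, $\sigma_j$ is the length of the shorter new interval.
The equality case of Lemma \ref{digits} gives
\begin{equation}\label{sum}
\sigma_1+\dots+\sigma_n=n+h(n).
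\end{equation}
Put $c_l=\varepsilon^{n-j}$ if the cut between $l$ and $l+1$ is made in forming $\Pi_j$, and put
$c_n=\varepsilon^{n-1}$. Let $A$ be the symmetric matrix with
\[
x^TAx=\sum_{l=1}^nc_l(x_l-x_{l+1})^2,\qquad x_{n+1}=0 .
\]
It is tridiagonal and dominant.

Fix $j$. Let $p$ be a real vector with a zero entry in every interval of $\Pi_j$, and let
$y=Ap$. With $p_{n+1}=0$, put
\[
\phi_l=c_l(p_l-p_{l+1})=y_1+\dots+y_l ,
\]
so that $|\phi_l|\le\|y\|_1$. If $l$ and $l+1$ lie in the same interval, then
$c_l\ge\varepsilon^{n-j-1}$. Hence $\|p\|_\infty\le n\varepsilon^{j+1-n}\|y\|_1$. If $l$ is the right end
of an interval, then $c_l\le\varepsilon^{n-j}$, and so $|\phi_l|\le2n\varepsilon\|y\|_1$. Thus, for every
$x$ that is constant on the intervals of $\Pi_j$,
\begin{equation}\label{blind}
|p^TAx|=\Big|\sum_l\phi_l(x_l-x_{l+1})\Big|\le4n^2\varepsilon\|Ap\|_1\|x\|_\infty .
\end{equation}

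Now let $\nnz(P)<m_*(n)$, and list the rows of $P$ by nonincreasing number of nonzero
entries. By (\ref{sum}) there is a $j$ such that the $j$th row in the list has fewer than
$\sigma_j$ nonzero entries. This row and all later ones have a zero in every interval of
$\Pi_j$, so they satisfy (\ref{blind}). The vectors that are constant on the intervals of
$\Pi_j$ form a space of dimension $j$. It contains some $x\ne0$ annihilated by the other
$j-1$ rows of $PA$. For this $x$,
\[
\|PAx\|_\infty\le4n^2\varepsilon\|PA\|_\infty\|x\|_\infty ,
\]
which is the first claim.

If $P$ is admissible, scale it so that $X=PA$ has unit diagonal. Then $\|X\|_\infty\le2$. All
singular values of $X$ are at most $2\sqrt n$, and the least is at most
$2\sqrt n\cdot4n^2\varepsilon$. Since $T=\AOR(X)$ has $\rho(T)<1$,
\[
(1-\rho(T))^n\le|\det(I-T)|=\omega^n\det X\le(2\sqrt n)^n\,4n^2\varepsilon .
\]
This is the second claim. Letting $\varepsilon\to0$ and using (i), we obtain the last
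statement of the theorem.
\end{proof}

Since the example is tridiagonal, for large $n$ it covers every family of admissible
preconditioners with $O(n)$ entries, and every family whose pattern lies within that of $A$.
This includes the admissible members of the families $Q_2,\dots,Q_{34}$ in \cite{So20}. For
all of them the worst-case convergence factor is $1$.

\section{Conclusions}\label{se4}

For nonsingular M-matrices, admissible preconditioners and parameters $0\le\gamma\le1$,
$0<\omega\le1$, we have related the size $m$ of the preconditioner to the best worst-case
convergence factor of the AOR method. Below $m_*(n)=\frac12n\log_2n+O(n)$ entries there is no
bound less than $1$ that is independent of the matrix, and at $m_*(n)$ entries there is one.
From $Cn\log^2n$ entries on, the optimal factor is $1-\Theta(\omega m/n^2)$. By
Theorem \ref{B}(i), repeated preconditioning within a pattern of $m$ entries does not
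improve this order.

We have not determined the order of $1-\varrho_{\gamma,\omega}(n,m)$ for
$m_*(n)\le m=o(n\log^2n)$. In particular, we do not know whether the exponential factor in
Theorem \ref{A} is needed. It is also open whether a preconditioner of the same quality can be
constructed in nearly linear time, and what the optimal factor is when $\omega>1$ is allowed.

\begin{thebibliography}{99}\small
\bibitem{AJSS19} A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford, Perron--Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications, Proc. SODA, 2019.
\bibitem{AHBD18} H. Anzt, T. Huckle, J. Br\"ackle, J. Dongarra, Incomplete sparse approximate inverses for parallel preconditioning, Parallel Comput. 71 (2018) 1--22.
\bibitem{ACY13} I. Arenas, P. Castillo, X. Yong, An extension of the $I+S_{\max}$ preconditioner for the Gauss--Seidel method, Revista Integraci\'on 31 (2013) 1--14.
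\bibitem{AG13} L. Avena, A. Gaudilli\`ere, Random spanning forests, Markov matrix spectra and well distributed points, arXiv:1310.1723.
\bibitem{BSS12} J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012) 1704--1721.
\bibitem{Be73} M. W. Benson, Iterative solution of large scale linear systems, Master's thesis, Lakehead University, 1973.
\bibitem{BP94} A. Berman, R. J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, Philadelphia, 1994.
\bibitem{CKK18} M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford, Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, Proc. FOCS, 2018.
\bibitem{Ed67} J. Edmonds, Optimum branchings, J. Res. Nat. Bur. Standards 71B (1967) 233--240.
\bibitem{FW98} M. I. Freidlin, A. D. Wentzell, Random Perturbations of Dynamical Systems, 2nd ed., Springer, New York, 1998.
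\bibitem{Fr08} J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. 195 (2008), no. 910.
\bibitem{GH97} M. J. Grote, T. Huckle, Parallel preconditioning with sparse approximate inverses, SIAM J. Sci. Comput. 18 (1997) 838--853.
\bibitem{GJS91} A. D. Gunawardena, S. K. Jain, L. Snyder, Modified iterative methods for consistent linear systems, Linear Algebra Appl. 154--156 (1991) 123--143.
\bibitem{Ha78} A. Hadjidimos, Accelerated overrelaxation method, Math. Comp. 32 (1978) 149--157.
\bibitem{HNT03} A. Hadjidimos, D. Noutsos, M. Tzoumas, More on modifications and improvements of classical iterative schemes for M-matrices, Linear Algebra Appl. 364 (2003) 253--279.
\bibitem{KKNU97} T. Kohno, H. Kotakemori, H. Niki, M. Usui, Improving the modified Gauss--Seidel method for Z-matrices, Linear Algebra Appl. 267 (1997) 113--123.
\bibitem{KY93} L. Yu. Kolotilina, A. Yu. Yeremin, Factorized sparse approximate inverse preconditionings I. Theory, SIAM J. Matrix Anal. Appl. 14 (1993) 45--58.
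\bibitem{Mc74} M. D. McIlroy, The number of 1's in binary integers: bounds and extremal properties, SIAM J. Comput. 3 (1974) 255--261.
\bibitem{Mi87} J. P. Milaszewicz, Improving Jacobi and Gauss--Seidel iterations, Linear Algebra Appl. 93 (1987) 161--170.
\bibitem{NT06} D. Noutsos, M. Tzoumas, On optimal improvements of classical iterative schemes for Z-matrices, J. Comput. Appl. Math. 188 (2006) 89--106.
\bibitem{PS14} R. Peng, D. A. Spielman, An efficient parallel solver for SDD linear systems, Proc. STOC, 2014; arXiv:1311.3286.
\bibitem{Ra16} M. Ravichandran, Principal submatrices, restricted invertibility and a quantitative Gauss--Lucas theorem, arXiv:1609.04187.
\bibitem{So20} Y. Song, On preconditioned AOR method for solving linear systems, arXiv preprint, February 2020.
\bibitem{WS09} L. Wang, Y. Song, Preconditioned AOR iterative methods for M-matrices, J. Comput. Appl. Math. 226 (2009) 114--124.
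\end{thebibliography}

\end{document}
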